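\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{>0}}
\newcommand{\Cc}{\mathbb{C}_{\geq 0}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\def\T{\top}

\title{Slow Consensus in a Distributed Prescribed-Time Observer: Network Zeros and a Parity Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the consensus gain in the distributed prescribed-time observer of de Heij, Niazi, Johansson, and Ahmed must grow as fast as its output injection gain. The plant consists of $N$ integrator chains with a globally Lipschitz nonlinearity. Each node applies a stabilizing injection to its own chain and consensus to its whole estimate. Apart from a borderline case, the answer depends only on the network and the chain lengths, through the zeros of diagonal entries of powers of the balanced Laplacian's resolvent. If all zeros are stable, a consensus gain inversely proportional to the remaining time suffices. If one has positive real part, slow consensus makes the error unbounded for almost every initial estimate. For chains of length $\nu\geq2$, all connected undirected networks have stable zeros exactly when $(N-1)\cos^\nu(\pi/\nu)<1$. For each $N\geq2$ and all sufficiently long chains, a strongly connected network with stable zeros exists if and only if $N$ is even. When $N$ is a power of two, one weighted hypercube works for all chain lengths.
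\end{abstract}

\section{Introduction}
A distributed observer corrects each local estimate in two ways: by injecting the local measurement and by seeking consensus with the neighbors \cite{Olfati2007}. Convergence is commonly secured by making the consensus sufficiently strong, both for linear systems \cite{Kim2016,Han2019} and for nonlinear ones \cite{Battilotti2019,Wu2022}.

Prescribed-time observers \cite{Holloway2019} reach zero error at a chosen deadline by means of a function $\mu(t)$ that diverges there. De Heij, Niazi, Johansson, and Ahmed \cite{deHeij2025} proposed a distributed version for block-triangular systems, with gains computed from network-wide linear matrix inequalities (LMIs). In their observer, a single factor $\mu^{1+m}$ sets both the speed of the local injection and the consensus gain.

We ask what happens when the two are untied and the consensus is slower. A smaller consensus gain is attractive because it multiplies everything that a node receives. It is also natural to let each node settle its own part of the state before the network spreads it, a tuning recommended for another architecture in \cite[Remark 3]{Bertollo2022}. One might expect the observer then to behave like a stable cascade.

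This expectation is false. For globally Lipschitz plants and locally stabilizing gains, Theorem~\ref{thm:criterion} shows that the outcome is decided by the zeros of one rational function per node. Stable zeros give convergence and a zero in the open right half-plane gives divergence. No LMI or triangularity is needed. Theorem~\ref{thm:secant} finds the exact size up to which all undirected networks have stable zeros, and shows that large undirected expanders fail for chains of length three or more. Theorem~\ref{thm:design} constructs networks that work. Theorem~\ref{thm:parity} shows that, for a fixed number of nodes and sufficiently long chains, a suitable network exists if and only if that number is even. These limitations concern observers that, like the one in \cite{deHeij2025}, apply consensus to the whole estimate (see Remark~\ref{rem:scope}).

The closest limitation known to us is the scale fragility of Tegling, Bamieh, and Sandberg \cite{Tegling2023}. There, leaderless consensus of order at least three with fixed gains loses stability as the algebraic connectivity tends to zero, and expanders avoid the problem. Here, high connectivity causes instability, and the zeros do not depend on the local gains. Zeros of networked systems are studied in general in \cite{Zamani2015}. The fact that high gain exposes zero dynamics is classical \cite{Isidori1995}, and the constant $\cos^\nu(\pi/\nu)$ is that of the secant condition for cyclic feedback \cite{Arcak2006}. Our parity proof uses the idea of Post--Widder inversion \cite{Widder1941} and a variant of the Erd\H{o}s--Lax inequality \cite{Lax1944,Boas1957}. We prove the versions that we need.

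\section{Preliminaries}
\textit{Notations:}
The open and closed right half-planes are $\Cp$ and $\Cc$, and $\ii$ is the imaginary unit. We write $\sym(X)=X+X^\T$, $\col$ for vertical stacking, and $\mathbf 1$ for a vector of ones. Norms are Euclidean.

\textit{Graph theory:}
A \emph{network} is a strongly connected digraph on $N\geq2$ nodes with weights $a_{ij}\geq0$ and Laplacian $\mathcal L$. It is \emph{undirected} if $a_{ij}=a_{ji}$. Let $r$ be the positive row vector with $r\mathcal L=0$ and $r\mathbf 1=N$, and put
\[
M=\diag(r_1,\dots,r_N)\mathcal L,\qquad d_i=M_{ii}.
\]
We use two standard facts.
\begin{enumerate}[{Fact} 1:]
\item $M$ has a simple zero eigenvalue, and its other eigenvalues lie in $\Cp$. Moreover, $\sym(M)\geq0$ with kernel spanned by $\mathbf 1$, and $\ee^{-tM}$ is doubly stochastic for $t\geq0$.
\item For an undirected network, $M=\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$. For each node $i$, we have $[f(M)]_{ii}=\sum_l\omega_lf(\lambda_l)$, where the $\omega_l$ are the squared $i$-th entries of orthonormal eigenvectors. They satisfy $\omega_1=1/N$, $\sum_l\omega_l=1$, and $\sum_l\omega_l\lambda_l=d_i$.
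\end{enumerate}

\section{System Definition}
The plant is
\begin{equation}\label{eq:sys}
\dot x=Ax+B\varphi(x),\qquad y^i=H^ix=H_ix_i,
\end{equation}
where $x=\col(x_1,\dots,x_N)\in\R^n$ and $x_i\in\R^{n_i}$. The matrices $A$ and $B$ are block diagonal, and $(A_i,B_i,H_i)$ is a chain of $n_i$ integrators:
\[
\dot x_{ij}=x_{i,j+1}\ \ (j<n_i),\quad \dot x_{i,n_i}=\varphi_i(x),\quad y^i=x_{i1}.
\]
We call $n_1,\dots,n_N$ the \emph{orders}. Node $i$ of a network measures $y^i$.

\begin{assumption}\label{as:lip}
The map $\varphi:\R^n\to\R^N$ is globally Lipschitz with constant $\gamma$.
\end{assumption}

This includes the block-triangular class of \cite{deHeij2025}.

\section{Design Problem}
\subsection{Observer with Separate Gain Schedules}
On $[t_0,t_0+T)$, let $\mu(t)=T/(T+t_0-t)$ and
\[
\theta(t)=\mu^{1+m}(t),\qquad c(t)=\kappa\mu^{1+k}(t),
\]
where $m>0$, $0\leq k\leq m$, and $\kappa>0$. Let $\Gamma$ be block diagonal with blocks $\diag(\theta,\dots,\theta^{n_i})$. Node $i$ runs
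\begin{multline}\label{eq:obs}
\dot z^i=Az^i+B\varphi(z^i)+\Gamma(t)L^i[y^i-H^iz^i]\\
-c(t)r_i\sum_{j=1}^Na_{ij}[z^i-z^j].
\end{multline}
The observer of \cite{deHeij2025} has $k=m$ and $\kappa=1$. With $z=\col(z^1,\dots,z^N)$, the estimation error is $e=\mathbf 1\otimes x-z$.

\begin{assumption}\label{as:local}
The gain $L^i\in\R^n$ vanishes outside its $i$-th block $L_i\in\R^{n_i}$, and $A_i-L_iH_i$ is Hurwitz.
\end{assumption}

The gains computed in \cite{deHeij2025} satisfy this assumption.

\begin{definition}\label{def:slow}
A statement holds \emph{under slow consensus} if it holds in each of the following regimes:
\begin{enumerate}[(S1)]
\item $0<k<m$ and $\kappa>0$ is arbitrary;
\item $k=0$ and $\kappa$ is sufficiently large;
\item $k=m$ and $\kappa$ is sufficiently small.
\end{enumerate}
The thresholds on $\kappa$ may depend on the network, the local gains, $m$, and $T$, but not on $\varphi$ or the initial conditions.
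\end{definition}

Regime (S3) is the original observer with uniformly small edge weights. Regime (S2) has the smallest exponent for which $\tau(t)=\int_{t_0}^tc$ diverges. Indeed,
\[
\tau=\kappa T(\mu^k-1)/k\ \ (k\neq0),\qquad \tau=\kappa T\ln\mu\ \ (k=0).
\]

\subsection{Network Zeros}
For a node $i$ and an integer $\nu\geq1$, define
\begin{equation}\label{eq:F}
F_{i,\nu}(s)=\left[(sI+M)^{-\nu}\right]_{ii}.
\end{equation}
Its only pole in $\Cc$ is $s=0$, where $s^\nu F_{i,\nu}(s)\to1/N$.

\begin{definition}
Given the orders, a network is \emph{minimum phase} if no $F_{i,n_i}$ has a zero in $\Cc$. It is \emph{strictly nonminimum phase} if some $F_{i,n_i}$ has a zero in $\Cp$.
\end{definition}

Both properties are unchanged when all weights are multiplied by a positive constant.

\section{Main Results}
\subsection{Convergence Criterion}
\begin{theorem}\label{thm:criterion}
Let Assumptions~\ref{as:lip} and~\ref{as:local} hold. Then the following hold under slow consensus.
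\begin{enumerate}[(i)]
\item If the network is minimum phase, there are $C,\alpha>0$ such that every solution satisfies
\[
\|e(t)\|\leq C\ee^{-\alpha\tau(t)}\|e(t_0)\|,\quad t\in[t_0,t_0+T).
\]
\item If it is strictly nonminimum phase, then $e$ is unbounded on $[t_0,t_0+T)$ for every $x(t_0)$ and almost every $z(t_0)$.
\end{enumerate}
\end{theorem}

The cascade intuition fails for the following reason. A fast injection holds the measured error at node $i$ near zero. The next component of the estimate must then offset the pull of the neighbors, so it is wrong, and it is sent back to those neighbors. The zeros of \eqref{eq:F} are the modes of this loop.

To make this precise, let a prime denote $d/d\tau$, let $A_L$ be block diagonal with blocks $A_i-L_iH_i$, and put
\[
\varepsilon=\frac c\theta=\kappa\mu^{k-m},\qquad
\delta=\frac{\dot c}{c^2}=\frac{1+k}{\kappa T}\mu^{-k}.
\]

\begin{lemma}\label{lem:normal}
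Let $e$ be the difference of any two solutions of \eqref{eq:obs} driven by the same outputs. There are a constant matrix $Z$ and time-varying linear coordinates $(\sigma,w)$ for $e$ such that, whenever $\max(\varepsilon,\delta,\gamma/c,1/c)\leq1$,
\begin{subequations}\label{eq:normal}
\begin{align}
\sigma'&=\varepsilon^{-1}A_L\sigma+O(\|\sigma\|+\|w\|),\\
w'&=Zw+O\big(\|\sigma\|+(\delta+\gamma/c)\|w\|\big),\\
c^{-n}\|w\|&\leq\|e\|=O(\|\sigma\|+\|w\|).\label{eq:norms}
\end{align}
\end{subequations}
The matrix $Z$ and the implied constants are independent of $t$, $\kappa$, and $\varphi$. The eigenvalues of $Z$ in $\Cc$ are exactly the zeros of the functions $F_{i,n_i}$ there.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Since $\mathbf 1\otimes x$ solves \eqref{eq:obs}, Lemma~\ref{lem:normal} applies to the estimation error. Let $a\in\R$ be such that $Z-aI$ has no imaginary eigenvalue. Solving Lyapunov equations on its stable and antistable subspaces gives a symmetric $Q$ with $\sym(Q(Z-aI))\leq-I$. This $Q$ is positive definite if $Z-aI$ is Hurwitz, and has a negative eigenvalue otherwise.

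Take $P>0$ with $\sym(PA_L)=-I$, and set $V=\sigma^\T P\sigma+w^\T Qw$. By \eqref{eq:normal},
\begin{multline*}
V'-2aV\leq-\varepsilon^{-1}\|\sigma\|^2-\|w\|^2\\
+K\big(\|\sigma\|^2+\|\sigma\|\|w\|+(\delta+\gamma/c)\|w\|^2\big),
\end{multline*}
with $K$ independent of $t$, $\kappa$, and $\varphi$. The right side is nonpositive if $K(\delta+\gamma/c)\leq1/2$ and $\varepsilon^{-1}\geq K+K^2/2$.

In all regimes $c\to\infty$. In (S1), $\varepsilon,\delta\to0$. In (S2), $\varepsilon\to0$ and $\delta=1/(\kappa T)$. In (S3), $\varepsilon=\kappa$ and $\delta\to0$. Hence, under slow consensus, there is $t_*<t_0+T$, independent of the solutions, such that
\begin{equation}\label{eq:V}
V'\leq2aV\quad\text{on }[t_*,t_0+T).
\end{equation}

(i) The matrix $Z$ is Hurwitz, so we can take $a=-\alpha<0$ with $Q>0$. Combine \eqref{eq:V} and \eqref{eq:norms} with Gr\"onwall's inequality on $[t_0,t_*]$.

(ii) Take $a>0$ smaller than the real part of some eigenvalue of $Z$. There is then a vector $e_*$ for which $V<0$ at time $t_*$. Suppose that two observer solutions differ at $t_*$ by a nonzero multiple of $e_*$. By \eqref{eq:V} and $-V\leq\|Q\|\|w\|^2$, the norm of their difference is at least a positive constant times $c^{-n}\ee^{a\tau}$. This diverges if $k>0$, and also if $k=0$ and $a\kappa T>n$.

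Thus each line parallel to $e_*$ contains at most one value of $z(t_*)$ with bounded estimation error. These values form a Borel set, which is null by Fubini's theorem. The flow from $t_0$ to $t_*$ is bi-Lipschitz, so the corresponding values of $z(t_0)$ also form a null set.
\end{proof}

\begin{remark}
The proof does not use \cite[Lemma 1]{deHeij2025}, which bounds the scaled nonlinearity by a constant times the scaled error. That bound can fail when a chain is driven by a longer one. For $n_1=2$, $n_2=1$, and $\varphi_2=x_{12}$, the ratio can be as large as $\mu^{1+m}$. Lemma~\ref{lem:normal} avoids this by scaling each chain from its last component.
\end{remark}

\begin{remark}\label{rem:scope}
The loop disappears if node $i$ omits consensus on its own chain, in the manner of \cite{Kim2020}. The corresponding block of $Z$ then has the eigenvalues of $-M$ with row and column $i$ deleted, and these are stable. The negative results below therefore concern the architecture \eqref{eq:obs}, and not distributed estimation as such.
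\end{remark}

\subsection{Network Size and Connectivity}
\begin{theorem}\label{thm:secant}
Let all orders equal $\nu$.
\begin{enumerate}[(i)]
\item If $\nu=1$, every network is minimum phase.
\item If $\nu\geq2$, all undirected networks on $N$ nodes are minimum phase if and only if
\begin{equation}\label{eq:secant}
(N-1)\cos^\nu(\pi/\nu)<1.
\end{equation}
If the left side exceeds $1$, the complete graph with equal weights is strictly nonminimum phase.
\item If $\nu\geq3$, an undirected network with $\lambda_2\geq4\nu N^{-1/\nu}d_i$ for some $i$ is strictly nonminimum phase.
\item If $\nu=2$, the directed ring with equal weights is minimum phase for $N\leq4$ and strictly nonminimum phase for $N\geq5$.
\end{enumerate}
\end{theorem}

The largest sizes allowed by \eqref{eq:secant} are
\[
\begin{array}{c|ccccc}
\nu&2&3&4&5,6,7&\geq8\\\hline
N&\text{any}&8&4&3&2
\end{array}
\]
Part (iii) excludes all large members of any undirected family in which $\lambda_2/\min_id_i$ stays bounded away from zero.

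\begin{proof}
(i) Let $b$ be the $i$-th unit vector, $s\in\Cc\setminus\{0\}$, and $v=(sI+M)^{-1}b$. If $v_i=0$, then
\[
0=\re v^*b=\re s\,\|v\|^2+\tfrac12v^*\sym(M)v.
\]
So $v$ is constant, hence zero, which is impossible.

(ii) By conjugation, it suffices to consider $s\neq0$ in the closed first quadrant. By Fact~2, $s^\nu F_{i,\nu}(s)=\sum_l\omega_lu_l^\nu$ with $u_l=s/(s+\lambda_l)$ and $u_1=1$. For $\nu=2$, this sum is positive if $s$ is real and has positive imaginary part otherwise.

Let $\nu\geq3$. Each $u_l$ has an argument $\phi\in[0,\pi/2]$, and $|u_l|\leq\cos\phi$ because $\re(1/u_l)\geq1$. The function $h(\phi)=\cos^\nu\phi\,\cos(\nu\phi-\pi/\nu)$ is nonnegative at both endpoints. Its interior critical points satisfy $(\nu+1)\phi_j=j\pi+\pi/\nu$, and there $h=(-1)^j\cos^{\nu+1}\phi_j$. Its minimum is therefore $-\cos^{\nu+1}(\pi/\nu)$, attained at $\phi_1=\pi/\nu$. Hence
\[
\re\big(\ee^{-\ii\pi/\nu}Ns^\nu F_{i,\nu}\big)\geq\cos\frac\pi\nu\Big[1-(N-1)\cos^\nu\frac\pi\nu\Big],
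\]
which proves sufficiency. For the complete graph with unit weights, $NF_{i,\nu}=s^{-\nu}+(N-1)(s+N)^{-\nu}$. This vanishes when
\begin{equation}\label{eq:complete}
N/s=(N-1)^{1/\nu}\ee^{\ii\pi/\nu}-1.
\end{equation}
Taking real parts proves the remaining claims.

(iii) Write $F_{i,\nu}(s)=1/(Ns^\nu)+G(s)$. Fact~2 and Jensen's inequality give
\[
G(0)\geq(1-1/N)^{\nu+1}d_i^{-\nu}\geq2^{-\nu-1}d_i^{-\nu}.
\]
Let $s$ lie in the first quadrant with $|s|\leq\rho=\lambda_2/\nu$. For $l\geq2$, the number $(1+s/\lambda_l)^{-\nu}$ has argument in $[-1,0]$ and modulus at least $1/\ee$. Thus $\arg G(s)\in[-1,0]$ and
\[
|G(s)|\geq\ee^{-1}\cos(1/2)\,G(0)>G(0)/4.
\]
The modulus of $Ns^\nu G(s)$ is below $1$ for small $|s|$ and exceeds $2^{\nu-3}\geq1$ for $|s|=\rho$. Its continuous argument is $0$ on the real axis and at least $3\pi/2-1>\pi$ on the imaginary axis. The Poincar\'e--Miranda theorem in polar coordinates gives $s\in\Cp$ with $Ns^\nu G(s)=-1$.

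(iv) With unit weights and $u=s+1$, we have $F_{i,1}=u^{N-1}/(u^N-1)$, so
\[
F_{i,2}=-\frac{dF_{i,1}}{ds}=\frac{u^{N-2}(u^N+N-1)}{(u^N-1)^2}.
\]
The largest real part of a zero has the sign of $(N-1)\cos^N(\pi/N)-1$. This quantity increases with $N$, equals $-1/4$ at $N=4$, and is positive at $N=5$.
\end{proof}

\subsection{Choice of the Network}
Suppose now that the designer may choose the edges and their weights. Define the undirected circulant network $\mathcal C_N$ by
\[
a_{ij}=\frac N{\pi^2}\sum_{\substack{h\in\mathbb Z\text{ odd}\\ h\equiv i-j\ (\mathrm{mod}\ N)}}\frac1{h^2},\qquad i\neq j.
\]
It is connected because $a_{i,i+1}>0$. On $[-\pi,\pi]$ we have the Fourier series $|\phi|=\frac2\pi\sum_{h\text{ odd}}(1-\ee^{\ii h\phi})/h^2$. Taking $\phi=2\pi l/N$ shows that the Laplacian eigenvalues are the numbers $|l|$ for $-N/2<l\leq N/2$. Hence
\begin{equation}\label{eq:circ}
NF_{i,\nu}(s)=\sum_{-N/2<l\leq N/2}(s+|l|)^{-\nu}.
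\end{equation}

\begin{theorem}\label{thm:design}
(i) If $N=2^D$, the $D$-dimensional hypercube with weights $1,2,\dots,2^{D-1}$ in its $D$ directions is minimum phase for all orders.

(ii) For each $\bar\nu$ and all sufficiently large $N$, the network $\mathcal C_N$ is minimum phase for all orders $n_i\leq\bar\nu$.
\end{theorem}

\begin{proof}
Order one is covered by Theorem~\ref{thm:secant}(i). Fix $\nu\geq2$, and put
\[
\zeta(s)=\sum_{l\geq0}(s+l)^{-\nu},\qquad \Phi(s)=2s^\nu\zeta(s)-1.
\]
We claim that $\re\Phi>0$ on $\Cc$. For $s\in\Cp$, the gamma integral gives
\[
\Phi(s)=\frac1{(\nu-1)!}\int_0^\infty u^{\nu-1}\ee^{-u}\coth\frac u{2s}\,du,
\]
and $\coth$ maps $\Cp$ into itself. For $s=\pm\ii\omega$ with $\omega>0$, Poisson summation gives
\[
\re\Phi(s)=\sum_{l\in\mathbb Z}\Big(1+\frac ls\Big)^{-\nu}
=\frac{(2\pi\omega)^\nu}{(\nu-1)!}\sum_{j\geq1}j^{\nu-1}\ee^{-2\pi j\omega},
\]
which is positive. Finally, $\Phi(0)=1$.

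(i) The claim says that $\re(s^\nu\zeta(s))>1/2$. Since $s^\nu\zeta(s+1)=s^\nu\zeta(s)-1$, it follows that
\begin{equation}\label{eq:mono}
|\zeta(s+1)|<|\zeta(s)|,\qquad s\in\Cc\setminus\{0\}.
\end{equation}
After halving the weights, the hypercube has Laplacian eigenvalues $0,1,\dots,N-1$, and its eigenvectors have entries $\pm N^{-1/2}$. So $NF_{i,\nu}(s)=\zeta(s)-\zeta(s+N)$, which is nonzero by \eqref{eq:mono}.

(ii) The sum \eqref{eq:circ} equals $E_0(s)-E(s+N/2)$. Here $E_0(s)=\zeta(s)+\zeta(s+1)$, while $E=E_0$ for even $N$ and $E(s)=2\zeta(s+1/2)$ for odd $N$. By the Euler--Maclaurin formula, both functions have the form
\[
\frac{2s^{1-\nu}}{\nu-1}\big(1+O(|s|^{-2})\big)
\]
as $s\to\infty$ in $\Cc$. Thus there are $\rho$ and $K$, independent of $N$, such that a zero $s\in\Cc$ with $|s|\geq\rho$ must satisfy $|1+N/(2s)|^2\leq1+K|s|^{-2}$. The left side is at least $1+N^2/(4|s|^2)$, so there is no such zero once $N^2>4K$. On $\Cc\cap\{|s|\leq\rho\}$, the functions $Ns^\nu F_{i,\nu}$ converge uniformly to $\Phi$, which has no zero there.
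\end{proof}

So any bounded orders can be accommodated when there are enough nodes. For a fixed number of nodes and long chains, the answer depends on parity.

\begin{theorem}\label{thm:parity}
For every $N\geq2$ there is $\nu_0(N)$ such that the following hold for all orders $n_1,\dots,n_N\geq\nu_0(N)$.
\begin{enumerate}[(i)]
\item If $N$ is even, some undirected network on $N$ nodes is minimum phase.
\item If $N$ is odd, every network on $N$ nodes, with any directions and weights, is strictly nonminimum phase.
\end{enumerate}
Hence, for such orders and under Assumptions~\ref{as:lip} and~\ref{as:local}, a network on which \eqref{eq:obs} converges under slow consensus exists if and only if $N$ is even.
\end{theorem}

The link between zeros and parity is the limit
\begin{equation}\label{eq:post}
\Big(\frac\nu t\Big)^\nu F_{i,\nu}\Big(\frac\nu t\Big)=\Big[\Big(I+\frac{tM}\nu\Big)^{-\nu}\Big]_{ii}\to[\ee^{-tM}]_{ii}
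\end{equation}
as $\nu\to\infty$. It is the return probability of the random walk on the network, evaluated at a complex time $t$. Lemma~\ref{lem:rigid} shows that these functions can all be free of zeros in $\Cp$ only on a bipartite graph. Lemma~\ref{lem:limit} extends \eqref{eq:post} to weights that vary with the orders and may degenerate.

\begin{lemma}\label{lem:rigid}
Let $\hat M$ be the Laplacian of a strongly connected digraph with at least two nodes, not necessarily balanced. Suppose that no diagonal entry of $\ee^{-t\hat M}$ vanishes in $\Cp$. Then $\hat M$ has real spectrum, and it has a positive eigenvalue with an eigenvector whose entries are all $\pm1$.
\end{lemma}

\begin{lemma}\label{lem:limit}
Consider a sequence of networks on $N$ nodes, with matrices $M_\ell$ and with all orders tending to infinity, none of which is strictly nonminimum phase. Suppose that each eigenvalue of $M_\ell$ either converges, or tends to infinity with argument tending to zero. Then there are a partition of the nodes into cells $J$ and a Laplacian $\hat M$ on the cells such that:
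\begin{enumerate}[(a)]
\item the eigenvalues of $\hat M$ are the finite limits, with multiplicity;
\item the vector of cell sizes $(|J|)_J$ is a left null vector of $\hat M$;
\item no diagonal entry of $\ee^{-t\hat M}$ vanishes in $\Cp$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:even}
For each odd $q\geq1$ and all sufficiently large $\nu$, the function \eqref{eq:circ} with $N=2q$ has no zero in $\Cc$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:rigid}--\ref{app:even}.

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
(i) Write $N=2^D\cdot2q$ with $q$ odd, and take $\nu_0$ from Lemma~\ref{lem:even}. We double $\mathcal C_{2q}$ repeatedly, keeping $F_{i,\nu}$ free of zeros in $\Cc$ for every node $i$ and every $\nu\in\{n_1,\dots,n_N\}$.

Join two copies of the current network by a perfect matching of weight $\epsilon/2$ between corresponding nodes. At either copy of node $i$, the new function is $[F_{i,\nu}(s)+F_{i,\nu}(s+\epsilon)]/2$. With $f(s)=s^\nu F_{i,\nu}(s)$, a zero in $\Cc$ would satisfy
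\[
f(s+\epsilon)/f(s)=-(1+\epsilon/s)^\nu.
\]
The rational function $f$ has no zero or pole in $\Cc$, and $f(\infty)=1$. So the left side tends to $1$ uniformly on $\Cc$ as $\epsilon\to0$. The right side lies in the closed set $\{-u^\nu:\re u\geq1\}$, which does not contain $1$. Hence there is no zero for small $\epsilon$. After $D$ doublings we have the required network.

(ii) Suppose that no threshold as in (ii) exists for a given $N$. We show that $N$ is even. There is a sequence of networks, with all orders tending to infinity, none of which is strictly nonminimum phase. Pass to a subsequence along which the arguments of the nonzero eigenvalues converge and the ratios of their moduli converge in $[0,\infty]$.

We first show that all limiting arguments are zero. Otherwise, rescale $M_\ell$ so that the largest modulus among the eigenvalues with nonzero limiting argument is $1$. Lemma~\ref{lem:limit} applies and gives a Laplacian $\hat M$ with a nonreal eigenvalue. By (b), $\hat M$ has a positive left null vector, so its graph is a disjoint union of strongly connected components. By (c) and Lemma~\ref{lem:rigid}, each component has real spectrum. This is a contradiction.

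Now rescale $M_\ell$ so that the smallest nonzero modulus is $1$, and apply Lemma~\ref{lem:limit} again. This time $\hat M$ has a simple zero eigenvalue and the eigenvalue $1$. Its graph is therefore strongly connected and has at least two cells. Lemma~\ref{lem:rigid} gives signs $f_J=\pm1$ with $\hat Mf=\Lambda f$ and $\Lambda>0$. By (b), $\sum_J|J|f_J=0$. The nodes thus split into two sets of equal size, and $N$ is even.

The last assertion follows from Theorem~\ref{thm:criterion}.
\end{proof}

\section{Numerical Examples}
The example in \cite{deHeij2025} has orders $(2,1,2,1)$, $m=2$, and, up to a factor $0.8$,
\[
M=\begin{bmatrix}2&-1&0&-1\\0&2&-2&0\\-1&-1&2&0\\-1&0&0&1\end{bmatrix}.
\]
The numerators of $F_{1,2}$ and $F_{3,2}$ are
\begin{gather*}
s^6+10s^5+38s^4+76s^3+92s^2+60s+16,\\
s^6+10s^5+41s^4+90s^3+107s^2+60s+16.
\end{gather*}
The first columns of their Routh arrays are, after rounding,
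\begin{gather*}
(1,\,10,\,30.4,\,47.7,\,51.1,\,39.8,\,16),\\
(1,\,10,\,32,\,58.4,\,70.9,\,41.8,\,16).
\end{gather*}
The other two nodes have order one, so the network is minimum phase. With the published local gains and any globally Lipschitz $\varphi$, the consensus gain $\mu^3$ can therefore be replaced by $\kappa\mu$ with $\kappa$ large.

In contrast, take ten triple integrators on the complete graph with unit weights. By \eqref{eq:complete}, there are zeros at $s\approx0.12\pm5.55\,\ii$. With $\theta=\mu^3$ and $c=\kappa\mu^2$, the error is unbounded for almost every initial estimate. This holds for every $\kappa>0$ and all gains satisfying Assumption~\ref{as:local}, even when $\varphi=0$. The same occurs for five double integrators on the directed ring with unit weights, where $s\approx0.07\pm0.78\,\ii$.

\section{Conclusion}
For globally Lipschitz plants and locally stabilizing gains, the zeros of \eqref{eq:F} decide whether the consensus in \eqref{eq:obs} may be slower than the injection. High connectivity can make these zeros unstable, while geometrically weighted hypercubes keep them stable at all orders. For a fixed number of nodes and sufficiently high orders, a suitable network exists exactly when that number is even.

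Three questions remain open. Theorem~\ref{thm:criterion} does not decide the case in which the rightmost zeros are imaginary. The proof of Theorem~\ref{thm:parity} gives no value of $\nu_0(N)$, although Theorem~\ref{thm:design}(ii) shows that it must tend to infinity along odd $N$. Finally, we do not know whether every even $N$ admits a minimum phase network at every order.

\begin{thebibliography}{99}
\bibitem{Olfati2007} R.~Olfati-Saber, ``Distributed Kalman filtering for sensor networks,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2007, pp.~5492--5498.
\bibitem{Kim2016} T.~Kim, H.~Shim, and D.~D. Cho, ``Distributed Luenberger observer design,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2016, pp.~6928--6933.
\bibitem{Han2019} W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~1, pp.~329--336, 2019.
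\bibitem{Battilotti2019} S.~Battilotti and M.~Mekhail, ``Distributed estimation for nonlinear systems,'' \emph{Automatica}, vol.~107, pp.~562--573, 2019.
\bibitem{Wu2022} Y.~Wu, A.~Isidori, and R.~Lu, ``On the design of distributed observers for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~7, pp.~3229--3242, 2022.
\bibitem{Holloway2019} J.~Holloway and M.~Krstic, ``Prescribed-time observers for linear systems in observer canonical form,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~9, pp.~3905--3912, 2019.
\bibitem{deHeij2025} V.~de~Heij, M.~U.~B. Niazi, K.~H. Johansson, and S.~Ahmed, ``Distributed prescribed-time observer for nonlinear systems in block-triangular form,'' arXiv:2502.02669, 2025.
\bibitem{Bertollo2022} R.~Bertollo, P.~Mill\'an, L.~Orihuela, A.~Seuret, and L.~Zaccarian, ``Distributed hybrid observer with prescribed convergence rate for a linear plant using multi-hop decomposition,'' arXiv:2203.10817, 2022.
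\bibitem{Tegling2023} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023, arXiv:2203.11708.
\bibitem{Zamani2015} M.~Zamani, U.~Helmke, and B.~D.~O. Anderson, ``Zeros of networked systems with time-invariant interconnections,'' \emph{Automatica}, vol.~61, 2015, arXiv:1408.6889.
\bibitem{Isidori1995} A.~Isidori, \emph{Nonlinear Control Systems}, 3rd~ed. Springer, 1995.
\bibitem{Arcak2006} M.~Arcak and E.~D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \emph{Automatica}, vol.~42, no.~9, pp.~1531--1537, 2006.
\bibitem{Widder1941} D.~V. Widder, \emph{The Laplace Transform}. Princeton Univ. Press, 1941.
\bibitem{Lax1944} P.~D. Lax, ``Proof of a conjecture of P.~Erd\H{o}s on the derivative of a polynomial,'' \emph{Bull. Amer. Math. Soc.}, vol.~50, pp.~509--513, 1944.
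\bibitem{Boas1957} R.~P. Boas, ``Inequalities for asymmetric entire functions,'' \emph{Illinois J. Math.}, vol.~1, pp.~94--97, 1957.
\bibitem{Kim2020} T.~Kim, C.~Lee, and H.~Shim, ``Completely decentralized design of distributed observer for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp.~4664--4678, 2020.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
Fix a chain $i$. Write $\nu=n_i$ and $L_i=\col(l_1,\dots,l_\nu)$, and let $b\in\R^N$ be the $i$-th unit vector. Let $\xi_j\in\R^N$ collect, over all nodes, the entries of $e$ for the $j$-th component of this chain. Then
\[
\dot\xi_j=\xi_{j+1}-cM\xi_j-\theta^jl_j\,bb^\T\xi_1,\qquad j=1,\dots,\nu,
\]
where $\xi_{\nu+1}$ denotes the difference of the nonlinear terms, so that $\|\xi_{\nu+1}\|\leq\gamma\|e\|$.

Put $\eta_j=c^{\nu-j}\xi_j$ and $\eta=\col(\eta_1,\dots,\eta_\nu)$. Let $b_j\in\R^{\nu N}$ have $b$ in block $j$ and zeros elsewhere. Then
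\[
\eta'=(\mathsf A+\delta\mathsf D)\eta-\sum_{j=1}^\nu\varepsilon^{-j}l_j\,b_jb_1^\T\eta+g,
\]
where $\mathsf A=A_i\otimes I-I\otimes M$, $\mathsf D=\diag(\nu-1,\dots,0)\otimes I$, and $g=\col(0,\dots,0,\xi_{\nu+1}/c)$.

Define row vectors
\[
C_1=b_1^\T,\qquad C_{j+1}=C_j(\mathsf A+\delta\mathsf D)+C_j'.
\]
Since $\delta'=-k\delta^2/(1+k)$, they are polynomials in $\delta$, and $C_j=b_1^\T\mathsf A^{j-1}$ at $\delta=0$. By induction, for $j\leq\nu$ the quantity $v_j=C_j\eta$ equals $b^\T\eta_j$ plus a linear function of $\eta_1,\dots,\eta_{j-1}$.

Let $w_i$ collect the entries of $\eta$ at the nodes other than $i$. The map $\eta\mapsto(v,w_i)$ is unit triangular after reordering, so its inverse is also polynomial in $\delta$. We have $C_jb_j=1$, $C_jb_h=0$ for $h>j$, and $C_jg=0$ for $j<\nu$. The injection does not enter $w_i'$. Therefore
\begin{align*}
v_j'&=v_{j+1}-\varepsilon^{-j}(l_j+O(\varepsilon))v_1,\qquad j<\nu,\\
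v_\nu'&=-\varepsilon^{-\nu}(l_\nu+O(\varepsilon))v_1+O(\|v\|+\|w_i\|+\|g\|),\\
w_i'&=Z_iw_i+O(\|v\|+\delta\|w_i\|+\|g\|).
\end{align*}
Here $Z_i$ is the $w_i$-to-$w_i$ block of $\mathsf A$ in the coordinates $(v,w_i)$ at $\delta=0$.

Set $\sigma_{ij}=\varepsilon^{j-\nu}v_j$, stack over all chains, and let $Z=\diag(Z_1,\dots,Z_N)$. We have $|v_j|\leq|\sigma_{ij}|$ and $\|\xi_j\|\leq\|\eta_j\|\leq c^n\|\xi_j\|$, which give \eqref{eq:norms}. The other two relations in \eqref{eq:normal} follow from $\|g\|\leq\gamma\|e\|/c$ and $\varepsilon'/\varepsilon=(k-m)\delta/(1+k)$.

Finally, at $\delta=0$ the coordinates $(v,w_i)$ put the system $(\mathsf A,b_\nu,b_1^\T)$ in normal form, with relative degree $\nu$ and zero dynamics $Z_i$. Its transfer function is $F_{i,\nu}$. Computing the determinant of its Rosenbrock matrix in both sets of coordinates gives
\[
\det(sI-Z_i)=\det(sI+M)^\nu F_{i,\nu}(s).
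\]
In $\Cc$, the first factor on the right vanishes only at $s=0$, where it exactly cancels the pole of $F_{i,\nu}$. This proves the claim about the eigenvalues.

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
A diagonal entry of $\ee^{-t\hat M}$ has the form
\[
p(t)=p_\infty+\sum_\lambda g_\lambda(t)\ee^{-\lambda t},
\]
where $p_\infty>0$, the $\lambda$ are distinct eigenvalues in $\Cp$, and the $g_\lambda$ are nonzero polynomials.

\subsubsection{The Spectrum Is Real}
The functions $h_\rho(t)=\rho^{-1}\ln|p(\rho t)|$ are harmonic in $\Cp$ and bounded above by $\|\hat M\||t|$. As $\rho\to\infty$, they tend to zero in a sector around the positive axis. By Harnack's compactness theorem and the identity principle, they tend to zero throughout $\Cp$.

For fixed $t\in\Cp$, the exponential polynomial $\rho\mapsto p(\rho t)$ thus grows subexponentially. Its Laplace transform then has no pole in $\Cp$, so $\re(\lambda t)\geq0$ for each $\lambda$ in the sum. Since $t\in\Cp$ is arbitrary, each such $\lambda$ is real. Every eigenvalue occurs in the trace of $\ee^{-t\hat M}$, and hence in some diagonal entry.

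\subsubsection{The Largest Eigenvalue}
Let $d>0$ be the largest diagonal entry of $\hat M$, and take $p$ at a node attaining it. Let $\Lambda$ be the largest $\lambda$ occurring in $p$. We show that $\Lambda\geq2d$.

The function $p$ is entire of exponential type, with $p(0)=1$ and $\dot p(0)=-d$. Its zeros $t_j$ satisfy $\re t_j\leq0$. Hadamard's factorization gives
\[
\frac{\dot p(t)}{p(t)}=-d+\sum_j\Big(\frac1{t-t_j}+\frac1{t_j}\Big).
\]
Add the values at $t=\pm u$ for large real $u$, and take real parts:
\begin{multline}\label{eq:lax}
\frac{\dot p(u)}{p(u)}+\frac{\dot p(-u)}{p(-u)}\\
=-2d+2\sum_j\re t_j\left[\frac1{|t_j|^2}+\frac{u^2-|t_j|^2}{|u^2-t_j^2|^2}\right].
\end{multline}
If $\re(t_j^2)\leq0$, then $|u^2-t_j^2|\geq|t_j|^2$ and the bracket is nonnegative. The other zeros lie in the sector $|\arg(-t)|<\pi/4$. There are finitely many of them, because $g_\Lambda(t)\ee^{-\Lambda t}$ dominates there for large $|t|$. Their brackets are positive for large $u$.

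So the right side of \eqref{eq:lax} is at most $-2d$ for large $u$. The left side tends to $-\Lambda$. Hence $\Lambda\geq2d$.

\subsubsection{The Eigenvector}
Let $\hat Mf=\Lambda f$ with $f$ real and $\max_J|f_J|=1$, and denote the weights by $\hat a_{JK}$. At a node with $|f_J|=1$,
\[
\Lambda=\sum_{K\neq J}\hat a_{JK}(1-f_Jf_K)\leq2\hat M_{JJ}\leq2d\leq\Lambda.
\]
Equality forces $f_K=-f_J$ whenever $\hat a_{JK}>0$. By strong connectivity, all entries of $f$ are $\pm1$.

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
\subsubsection{A Uniform Bound}
Fix $0<\vartheta<\pi/6$. By hypothesis, there is $\rho>0$ such that, for large $\ell$, the eigenvalues $\chi_j$ of $X=M_\ell+\rho I$ satisfy $|\arg\chi_j|\leq\vartheta$. In a unitary Schur basis, $X=\diag(\chi_j)+U$ with $U$ strictly upper triangular. Since $X+X^*\geq0$, the $2\times2$ principal minors give $|U_{jh}|\leq2|\chi_j\chi_h|^{1/2}$.

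For $|\arg s|\geq2\vartheta$, we have $|s-\chi_j|\geq\sin\vartheta\,\max(|s|,|\chi_j|)$. With $Y=\diag((s-\chi_j)^{1/2})$,
\[
sI-X=Y(I-Y^{-1}UY^{-1})Y.
\]
The matrix $Y^{-1}UY^{-1}$ is nilpotent, with entries of modulus at most $2/\sin\vartheta$. Its finite Neumann series bounds $|s|\,\|(sI-X)^{-1}\|$ by a constant depending only on $N$ and $\vartheta$.

Now use the Cauchy integral for $\ee^{-tX}$ along the rays $\arg s=\pm2\vartheta$, $|s|\geq1/|t|$, joined by the arc $|s|=1/|t|$ passing to the left of the origin. It gives
\begin{equation}\label{eq:sector}
\|\ee^{-tM_\ell}\|\leq K\ee^{\rho|t|},\qquad|\arg t|\leq\pi/2-3\vartheta,
\end{equation}
with $K$ independent of $\ell$. Since $\vartheta$ is arbitrary, Montel's theorem yields a subsequence along which $\ee^{-tM_\ell}\to S(t)$ locally uniformly in $\Cp$.

\subsubsection{Structure of the Limit}
For $t>0$, the matrices $S(t)$ form a continuous doubly stochastic semigroup. Their nonzero eigenvalues are the numbers $\ee^{-\lambda t}$, where $\lambda$ runs over the finite limits. Since $S(t)=S(t/N)^N$, the rank of $S(t)$ is the number of finite limits, and its range and kernel are complementary. These subspaces are monotone in $t$ and have constant dimensions, so they do not depend on $t$.

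On the range, $S$ is invertible and extends to a continuous one-parameter group. Thus $\Pi=S(0+)$ exists and is a doubly stochastic projection. It has norm one and is therefore symmetric. By the Perron--Frobenius theorem, each of its irreducible blocks has rank one. So $\Pi$ averages over the cells of a partition.

On vectors that are constant on cells, $S(t)$ acts as a stochastic semigroup $\ee^{-t\hat M}$, where $\hat M$ is a Laplacian. This gives (a), and $\mathbf 1^\T S(t)=\mathbf 1^\T$ gives (b). Since $S=S\Pi$,
\[
S_{ii}(t)=[\ee^{-t\hat M}]_{JJ}/|J|,\qquad i\in J.
\]
This identity extends analytically to $\Cp$. In particular, $S_{ii}$ is not identically zero.

\subsubsection{Absence of Zeros}
Let $\nu$ be the order at node $i$ in the $\ell$-th network, and let $W_\nu$ be a gamma random variable with mean $1$ and variance $1/\nu$. In the sector \eqref{eq:sector} and for $\nu>\rho|t|$,
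\[
(I+tM_\ell/\nu)^{-\nu}=\mathbb E\,\ee^{-tW_\nu M_\ell}.
\]
As $\ell\to\infty$, $W_\nu\to1$ in probability and $\mathbb E\,\ee^{2\rho|t|W_\nu}$ stays bounded for bounded $|t|$. By \eqref{eq:sector}, the right side therefore converges to $S(t)$ locally uniformly in $\Cp$. By the identity in \eqref{eq:post} and the hypothesis, its $(i,i)$ entry has no zero in $\Cp$. Hurwitz's theorem gives (c).

\subsection{Proof of Lemma~\ref{lem:even}}\label{app:even}
Let $\omega_0=\omega_q=1$ and $\omega_l=2$ for $0<l<q$, and define
\[
\Psi_\beta(z)=\sum_{l=0}^q\omega_l\ee^{-\beta l^2}z^l,\qquad\beta\geq0.
\]
Then $\Psi_0(z)=(1+z)(1-z^q)/(1-z)$. Since $q$ is odd, its $q$ zeros are simple and lie on the unit circle.

\subsubsection{No Zeros in the Closed Unit Disc for $\beta>0$}
As a function of $(\beta,\phi)$, $\im\Psi_\beta(\ee^{\ii\phi})$ solves the heat equation on $[0,\pi]$ with zero boundary values. Its initial value is $\cot(\phi/2)(1-\cos q\phi)\geq0$. By the strong maximum principle, it is positive for $\beta>0$ and $0<\phi<\pi$. So the image of the unit circle meets the real axis only at $\Psi_\beta(1)>0$ and at $\Psi_\beta(-1)$. By the argument principle, it suffices to show that $\Psi_\beta(-1)>0$.

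We have $\Psi_\beta(-1)=\Sigma_q$, where $\Sigma_q=\sum_{l=0}^{q-1}(-1)^lg_l$ and
\begin{align*}
g_l&=\ee^{-\beta l^2}-\ee^{-\beta(l+1)^2}\\
&=2\ee^{-\beta/4}\ee^{-\beta(l+1/2)^2}\sinh\big(\beta(l+\tfrac12)\big).
\end{align*}
The sequence $g_l$ is log-concave, hence unimodal. For odd $q$, $\Sigma_{q+2}-\Sigma_q=g_{q+1}-g_q$, so $\Sigma_1,\Sigma_3,\dots$ is unimodal as well. Its first term $g_0$ is positive. By Poisson summation, its limit is
\[
\sum_{l\in\mathbb Z}(-1)^l\ee^{-\beta l^2}=\sqrt{\frac\pi\beta}\sum_{j\in\mathbb Z}\ee^{-\pi^2(j+1/2)^2/\beta}>0.
\]
Hence all its terms are positive.

\subsubsection{Passage to Large Orders}
Suppose that \eqref{eq:circ} has a zero $s=1/u\in\Cc$ for a sequence of orders $\nu\to\infty$. Then
\begin{equation}\label{eq:zero}
\sum_{l=0}^q\omega_l(1+lu)^{-\nu}=0.
\end{equation}
Since $|1+lu|\geq|1+u|$ for $l\geq1$, this forces $|1+u|^\nu\leq N-1$. So $u\to0$, and the numbers $a=\nu\re u\geq0$ and $\beta=\nu|u|^2/2>0$ are bounded.

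Put $z=\ee^{-\nu u}$, so that $|z|=\ee^{-a}\leq1$. Using $u^2=-|u|^2+2u\re u$, we obtain
\[
-\nu\ln(1+lu)=-\nu lu-\beta l^2+O\big(|u|(a+\beta)\big).
\]
Thus \eqref{eq:zero} gives $\Psi_\beta(z)=o(a+\beta)$. Pass to a subsequence along which $(\beta,z)$ converges. By the first part, $\beta\to0$ and $z$ tends to a zero $z_0$ of $\Psi_0$.

Write $z=z_0\ee^{-h}$, where $h\to0$ and $\re h=a$. Let $S_j=\sum_l\omega_ll^jz_0^l$. Then $S_1\neq0$ because $z_0$ is simple, and Taylor expansion gives
\[
h+\beta S_2/S_1=o(|h|+\beta).
\]
In particular $|h|=O(\beta)$. The other $q-1$ zeros $z_j$ of $\Psi_0$ lie on the unit circle, so
\[
\re\frac{S_2}{S_1}=1+2\sum_j\re\frac{z_0}{z_0-z_j}=q.
\]
Taking real parts yields $a+q\beta=o(\beta)$. This is impossible, since $a\geq0$ and $\beta>0$.

\end{document}
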